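\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Near-Optimal Perfect Sampling from Memoryless Channels\\ in a Data Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{channel} $W$ assigns a distribution $W(a)$ to each integer $a$. Given a stream of insertions and deletions to a vector $f\in\Z^n$ with polynomially bounded entries, we wish to output independent samples $y_i\sim W(f_i)$ for all $i$ at once. Threshold sampling, randomized rounding and the addition of privacy noise all have this form, and perfect $L_p$ sampling reduces to it. We determine the one-pass space complexity of this problem for \emph{every} channel, up to polylogarithmic factors in the space and in the error $\eta$ allowed per coordinate.

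The answer is $\sum_i K_\eta(|f_i|)$, where $K_\eta$ measures how well $W$ can be approximated \emph{from below} by a function with small \emph{second} differences. In the random oracle model, a linear sketch of $\tilde O(k)$ bits with a non-uniform decoder handles all $f$ for which this sum is at most $k$. Its whole output is within $1/\poly(n)$ of a product distribution. Conversely, any algorithm that has the right marginals whenever $|f_i|\le v_i$ for all but one $i$ needs $\tilde\Omega(\sum_i K_\eta(v_i))$ bits. The oracle can be removed for sparse outputs, and we show that it cannot be removed in general.

Jayaram and Woodruff showed that for $L_p$ sampling, perfect accuracy costs essentially no more space than constant accuracy. Our formula tells which channels share this property. For example, a set of constant expected size that contains each $i$ independently with probability $1-e^{-f_i^2/\tau^2}$ can be sampled perfectly in polylogarithmic space. With probability $\min\{1,f_i^2/\tau^2\}$ instead, the same task takes $\tilde\Theta(\sqrt n)$ bits for $\tau=n$.
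\end{abstract}

\tableofcontents

\section{Introduction}

In the turnstile model, a vector $f\in\Z^n$ starts at zero and receives positive and negative updates to its coordinates. An algorithm sees each update once, and has far too little memory to store $f$. Most quantities can then only be approximated. Sampling is a notable exception: an algorithm that cannot compute any of the relevant probabilities may still be able to draw from the right distribution.

The main example is $L_p$ sampling, where one must output the index $i$ with probability $|f_i|^p/\|f\|_p^p$. The first samplers allowed a relative error $\nu$ in these probabilities, and used space polynomial in $1/\nu$ \cite{MW10,AKO11,JST11}. Jayaram and Woodruff \cite{JW18} removed this dependence for $0<p\le2$. Their samplers use polylogarithmic space and are \emph{perfect}, meaning that the only error is an additive $1/\poly(n)$. Later work obtained fast updates \cite{SWZ25,WZ26}, samples without replacement \cite{CPW20}, and samplers for $p>2$ and several other weights \cite{WXZ25}. Some additive error is unavoidable in sublinear space \cite{JWZ22}. Broad families of weights can be handled when there are no deletions \cite{JWZ22,PW25}.

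Two reasons for wanting perfection are given in \cite{JW18}. A perfect sampler can replace the ideal one inside any analysis, and it reveals nothing about the data beyond what the ideal one does. Both reasons apply to any randomized function of $f$. One may want to keep each coordinate with a prescribed probability, round each coordinate at random, or publish $f$ with independent noise. The following definition covers all of these. Throughout, $M\le\poly(n)$ bounds the final frequencies, and $I=\{-M,\dots,M\}$.

\begin{definition}
A \emph{channel} $W$ assigns to each $a\in I$ a distribution $W(a)$ on a countable alphabet $\Y$. An algorithm that outputs $y\in\Y^n$ is a \emph{perfect $W$-sampler} on $f\in I^n$ if $y$ is within total variation distance $O(n^{-c})$ of $W(f_1)\otimes\dots\otimes W(f_n)$, where $c$ is a constant as large as we like. It has \emph{marginal error $\eta$} on $f$ if each $y_i$ is within distance $\eta$ of $W(f_i)$.
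\end{definition}

The vector $y$ is produced from the memory contents after the stream ends, so it may be much longer than the memory.

If a single sender knows all of $f$ and shares randomness with a receiver, this is the classical problem of channel simulation. The reverse Shannon theorem says that the communication needed is governed by the capacity of the channel \cite{BSST02,HJMR10}. Such schemes have been used to compress private mechanisms \cite{LCOL24}, and Hegazy et al.\ \cite{HLLD24} give quantizers whose messages can be summed and whose error is exactly Gaussian. In a stream, however, no one ever holds $f$. General characterizations are known there for \emph{estimating} sums $\sum_i g(|f_i|)$ \cite{BCWY16}, but they do not say which distributions can be sampled exactly. This leads to our question: what takes the place of capacity in a turnstile stream?

\subsection{Our Contributions}

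We answer this question for every channel. No monotonicity, smoothness or symmetry is assumed. The answer is the value of a convex program that involves only one coordinate. We view distributions as vectors in $\ell_1(\Y)$, and write $x_+$ for the entrywise positive part of $x$.

\begin{definition}\label{def:K}
Let $\eta\in[0,1]$. An \emph{$\eta$-minorant} of $W$ with \emph{deficit} $\pi\in[0,1]$ is a nonnegative function $g:\Z\to\ell_1(\Y)$ such that $\|g(a)\|_1=1-\pi$ for all $a\in\Z$, and $\|(g(a)-W(a))_+\|_1\le\eta$ for all $a\in I$. The \emph{cost} of $W$ at magnitude $h\ge0$ is
\[
K_\eta(h)=\inf_g\Big\{\pi+h^2\,\sup_{a\in\Z}\|g(a+1)-2g(a)+g(a-1)\|_1\Big\},
\]
where the infimum is over all $\eta$-minorants $g$, and $\pi$ is the deficit of $g$.
\end{definition}

This is a one-sided version of Peetre's $K$-functional (see \cite{BK91}). It splits $W$ into a smooth part, for which we pay $h^2$ times its curvature, and an arbitrary part, for which we pay its probability. Figure~\ref{fig:table} gives examples.

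\begin{theorem}[Upper bound]\label{thm:upper}
Let $W$ be any channel, $\eta\in[0,1]$ and $k\ge1$. There is a channel $W'$ with $\max_{a\in I}\TV(W'(a),W(a))=O(\eta\log^2n)$, and a linear sketch of $\tilde O(k)$ bits in the random oracle model, such that the sketch is a perfect $W'$-sampler on every $f\in I^n$ with
\[
\sum_{i=1}^nK_\eta(|f_i|)\le k .
\]
Each update changes $\tilde O(1)$ counters. The algorithm uses fixed tables that depend only on $W$, $\eta$ and $n$, and these are not charged to its space.
\end{theorem}

In particular, for $\eta\le n^{-c-2}$ the sketch is a perfect $W$-sampler.

For $v\in\{0,\dots,M\}^n$, let $\mathcal B(v)$ be the set of $f\in I^n$ such that $|f_i|\le v_i$ for all but at most one $i$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $W$ be any channel, $\eta\in[0,1]$ and $v\in\{0,\dots,M\}^n$. Suppose that a one-pass algorithm with $S$ bits of memory has marginal error $\eta$ on every stream of $O(n\log n)$ updates, each of magnitude $O(nM)$, that ends in $\mathcal B(v)$. Then, even if the algorithm is non-uniform and has a random oracle,
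\[
S+1=\Omega\Big(\frac1{\log n}\sum_{i=1}^nK_\eta(v_i)\Big).
\]
\end{theorem}

Every $f\in\mathcal B(v)$ has total cost at most $1+\sum_iK_\eta(v_i)$. The two theorems therefore match on every class $\mathcal B(v)$, up to a polylogarithmic factor in the space, a factor $O(\log^2n)$ in $\eta$, and the additive $n^{-c}$. The one exceptional coordinate in $\mathcal B(v)$ is what obliges an algorithm to be correct on the whole range of $W$. Both proofs apply unchanged if each coordinate has its own channel.

\begin{figure}[t]
\centering
\begin{tabular}{|l|c|}
\hline
Output on input $a$ & $K_0(h)$\\ \hline
$1$ with probability $1-\exp(-|a/\tau|^p)$, else $0$ \quad($0<p\le2$) & $\Theta((h/\tau)^p)$\\ \hline
$1$ with probability $\min\{1,|a/\tau|^p\}$, else $0$ \quad($1<p\le2$) & $\Theta(h/\tau)$\\ \hline
$a+Z$, where $\Pr[Z=z]\propto e^{-|z|/\tau}$ & $\Theta(h^2/\tau^2)$\\ \hline
$a+Z$, where $Z$ is uniform on $\{1,\dots,\tau\}$ & $\Theta(h/\tau)$\\ \hline
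a uniform residue modulo $\tau$ other than $a$ & $1$ at $h=\tau$\\ \hline
\end{tabular}
\caption{The cost of five channels, for integers $1\le h\le\tau$, with $\tau\ge2$ and $M\ge2\tau$. See Section~\ref{sec:examples}.}\label{fig:table}
\end{figure}

\subsection{Applications}

\paragraph{When perfection is free.}
The samplers of \cite{AKO11,JST11} look for coordinates of $f_i/t_i^{1/p}$ above a threshold, where the $t_i$ are uniform on $[0,1]$. The sampler of \cite{JW18} makes the $t_i$ exponential. For sampling the set of coordinates above a fixed threshold, we show that this choice changes the space exponentially, whatever algorithm is used.

\begin{corollary}\label{cor:threshold}
Let $\mathcal S=\{i:|f_i|/t_i^{1/p}\ge\tau\}$, where the $t_i$ are independent.
\begin{enumerate}
\item[(a)] Let the $t_i$ be standard exponentials, and let $0<p\le2$ and $k\ge1$. On inputs with $\E|\mathcal S|\le k$, the law of $\mathcal S$ can be sampled perfectly in $\tilde O(k)$ bits.
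\item[(b)] Let the $t_i$ be uniform on $[0,1]$, and let $1<p\le2$, $\tau=n$, $M=2n$ and $n^{-c}\le\eta\le1/8$. On inputs with $\E|\mathcal S|\le2$, the space needed to match every inclusion probability to within $\eta$ is $\tilde\Theta(\min\{\eta^{1-p},\,n^{1-1/p}\})$. Perfect sampling takes $\tilde\Theta(n^{1-1/p})$ bits.
\end{enumerate}
Neither upper bound needs a random oracle.
\end{corollary}

So the polynomial dependence on the accuracy, which \cite{JW18} showed to be unnecessary for $L_p$ sampling, is necessary for a closely related problem. Theorem~\ref{thm:upper} also recovers the perfect $L_p$ samplers of \cite{JW18,WXZ25}, with worse logarithmic factors (Corollary~\ref{cor:lp}).

\paragraph{Independence and linearity.}
Theorem~\ref{thm:lower} assumes only correct marginals, while Theorem~\ref{thm:upper} delivers a product distribution. Hence any algorithm with correct marginals on $\mathcal B(v)$, however its outputs are correlated, can be replaced by a linear sketch whose outputs are independent up to $n^{-c}$. The losses are the polylogarithmic ones above.

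\paragraph{Privacy.}
The third row of Figure~\ref{fig:table} is the discrete Laplace mechanism. It can be run on all $n$ coordinates in $\tilde O(k)$ bits whenever $\sum_i\min\{1,f_i^2/\tau^2\}\le k$. On such inputs, an observer who sees $y$ but not the oracle cannot distinguish the sketch from a curator who stored all of $f$, except with advantage $O(n^{-c})$.

\paragraph{Comparison with capacity.}
Take the last row of Figure~\ref{fig:table} with $\tau=n$. A uniformly random vector of residues avoids $f$ in every coordinate with probability at least $1/4$. A sender who knows $f$ can name the first such vector in a shared list with $O(1)$ expected bits. In a stream, a perfect sampler needs $\Omega(n/\log n)$ bits.

\subsection{Our Techniques}

Our algorithm follows the template of \cite{JW18}: duplicate the coordinates, scale the copies at random, run a variant of count-sketch, and test whether to answer or fail. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that this template is near-optimal for every channel, provided the scaling distribution and the test are chosen correctly. Most of the work lies in finding them.

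\paragraph{Noisy observations.}
For a scale $s$ chosen before the stream, a sketch can observe $f_i$ plus independent triangular noise of width $s$. This adds about $\min\{1,f_i^2/s^2\}$ to its size. So it suffices to write $W$ as a \emph{nonnegative} combination of triangular bumps, with little weight on the narrow ones.

\paragraph{Decomposing the channel.}
A signed expansion into bumps is standard, but it is of no use for sampling. There are two obstacles to a nonnegative one. First, even a smooth channel may vanish at some inputs, and wide bumps must avoid these zeros. We handle this with nested lower approximations, in the spirit of Bernoulli factories \cite{NP05}. Second, Definition~\ref{def:K} supplies an unrelated minorant for each $h$, while the sketch must be fixed before $|f_i|$ is known. We merge the minorants from coarse to fine, using a smooth substitute for the positive part. Each merge loses a constant factor. To keep these losses from multiplying, we merge only at scales where the curvature has grown by a larger constant. A similar selection of scales appears in the theory of $K$-divisibility \cite{BK91}.

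\paragraph{The lower bound.}
We turn an arbitrary algorithm into a minorant. We feed it $O(\log n)$ independent random blocks of updates, and condition on its states between the blocks. The value of coordinate $i$ is then a sum of independent variables. A direct sum argument, as in \cite{BJKS04}, shows that each is nearly invariant under a prescribed shift, with a defect $\theta$ whose \emph{square} is bounded by information. We use the blocks in pairs, so that both the deficit and the curvature are bounded by products of two defects. This is why second differences appear in the answer. Splitting a stream into independent blocks is also the basis of reductions to linear sketches \cite{HLY19,JLY26}, but we do not use those reductions.

\section{Preliminaries}

A stream has $\poly(n)$ updates, each of magnitude at most $\poly(n)$. Only the final vector needs to lie in $I^n$. Space is the number of bits kept between updates. In the random oracle model, the algorithm may also reread a long random string at no charge. We write $A\lesssim B$ for $A=O(B)$, where constants may depend on $c$, on $p$, and on the exponents in $\poly(n)$. A tilde hides $\poly(\log n)$ factors. We set $L=\lceil\log_2(nM)\rceil+1=\Theta(\log n)$.

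For $u:\Z\to\ell_1(\Y)$, let $\|u\|=\sup_{a\in\Z}\|u(a)\|_1$, and let $\|u\|_I$ be the supremum over $a\in I$. Inequalities, absolute values, maxima and the parts $u_+,u_-\ge0$ are taken entrywise. Convolution acts on the integer variable. For an integer $s\ge1$, define
\[
D_su(a)=u(a+s)-2u(a)+u(a-s),\qquad D=D_1,\qquad R_su(a)=s\sum_{|x-a|<s}|Du(x)| .
\]
The \emph{triangular distribution} is $\Lambda_s(x)=(s-|x|)_+/s^2$. It is the law of $U+U'-(s-1)$, where $U,U'$ are independent and uniform on $\{0,\dots,s-1\}$. Since $D\Lambda_s=s^{-2}(\delta_{-s}-2\delta_0+\delta_s)$, we have
\begin{equation}\label{eq:tri}
D(\Lambda_s*u)=\Lambda_s*Du=s^{-2}D_su .
\end{equation}
Consequently,
\begin{equation}\label{eq:R}
|D_su|\le R_su,\qquad\|D_su\|\le s^2\|Du\|,\qquad\|R_su\|\le2s^2\|Du\| .
\end{equation}

\begin{fact}\label{fact:K}
We have $K_\eta(0)=0$ and $K_\eta\le1$. The function $K_\eta(h)$ is nondecreasing, and $K_\eta(h)/h^2$ is nonincreasing. An $\eta$-minorant $g$ with deficit $\pi$ satisfies $\|W-g\|_I\le\pi+2\eta$. Finally, if $|a|+h\le M$, then $\|D_hW(a)\|_1\le4K_\eta(h)+8\eta$.
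\end{fact}
\begin{proof}
For the first two claims, take any extension of $W$ to $\Z$, and take $g=0$. Both monotonicity claims hold for each fixed $g$, and so for the infimum. Comparing total masses gives $\|(W(a)-g(a))_+\|_1\le\pi+\eta$, which bounds $\|W-g\|_I$. Then $\|D_hW(a)\|_1\le4(\pi+2\eta)+h^2\|Dg\|$ by \eqref{eq:R}.
\end{proof}

\subsection{Count-Sketch with Gaussian Errors}

Let $z_{\mathrm{tail}(k)}$ be $z$ with its $k$ entries of largest magnitude set to zero.

\begin{fact}[Count-sketch \cite{CCF02}]\label{fact:cs}
For $z$ of dimension $\poly(n)$, a linear sketch with $O(k\log n)$ counters, of which each update changes $O(\log n)$, gives $z'$ with $\|z'-z\|_\infty\le k^{-1/2}\|z_{\mathrm{tail}(k)}\|_2$ with probability $1-n^{-c}$.
\end{fact}

As a subroutine, we need a version whose error has a known law. We start from the dense Gaussian estimator $G^\top Gx/d$, which is used for sampling in \cite{SWZ25}. We replace the factor $1/d$ by a matrix $\Gamma$ chosen to make the error Gaussian.

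Let $e_d(t)=\sum_{j\le d}(-t)^j/j!$. For complex $|t|\le d/4$,
\begin{equation}\label{eq:taylor}
|e^te_d(t)-1|\le e^{d/4}\sum_{j>d}\frac{(d/4)^j}{j!}\le e^{d/4}\,4^{-d}e^d\le e^{-d/8}.
\end{equation}
So all roots of $e_d$ have modulus above $d/4$. Let $\Gamma$ be a real normal $d\times d$ matrix whose eigenvalues are the reciprocals of these roots, with a $2\times2$ block for each conjugate pair. Then $\|\Gamma\|_{\mathrm{op}}\le4/d$ and $\det(\Id-t\Gamma)=e_d(t)$.

\begin{lemma}\label{lem:dense}
Let $\|x\|_2^2\le d/100$. Let the $d$-row matrix $G$ and the vector $N$ have independent standard Gaussian entries. Let $w=\Gamma Gx$, scaled down to norm $1/\sqrt2$ if it is longer. Then $G^\top w+\sqrt{1-\|w\|_2^2}\,N$ is within distance $O(e^{-d/10})$ of $\mathcal N(x,\Id)$.
\end{lemma}
\begin{proof}
By rotational invariance, assume $x=(\rho,0,\dots,0)$ with $0\le\rho\le\sqrt d/10$. Let $\xi$ be the first column of $G$, which determines $w$. Given $\xi$ and $N_1$, all output coordinates after the first are independent standard Gaussians. It remains to compare $Y=\langle\xi,w\rangle+\sqrt{1-\|w\|_2^2}\,N_1$ with $\mathcal N(\rho,1)$.

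For real $|t|\le d/10$, completing the square gives
\begin{equation}\label{eq:det}
\E\exp\Big(t\,\xi^\top\Gamma\xi-\frac{t^2}2\|\Gamma\xi\|_2^2\Big)=(2\pi)^{-d/2}\int e^{-\|(\Id-t\Gamma)\xi\|_2^2/2}\,d\xi=\frac1{e_d(t)} .
\end{equation}
For complex $|t|\le d/10$, the variable inside the expectation has modulus at most $\exp(0.48\|\xi\|_2^2)$, which is integrable. So \eqref{eq:det} extends to this disc by analyticity.

Let $\mathcal E$ be the event $\|\xi\|_2^2\le3d$. On $\mathcal E$ we have $\|\rho\Gamma\xi\|_2^2\le0.48$, so $w=\rho\Gamma\xi$. Thus
\[
\psi(\beta):=\E[1_{\mathcal E}e^{\mathrm i\beta Y}]=e^{-\beta^2/2}\,\E\Big[1_{\mathcal E}\exp\Big(\mathrm i\beta\rho\,\xi^\top\Gamma\xi+\frac{\beta^2\rho^2}2\|\Gamma\xi\|_2^2\Big)\Big].
\]
Suppose $|\beta|\le\sqrt d$. Removing the indicator changes the last expectation by at most
\[
\E[1_{\neg\mathcal E}\,e^{0.08\|\xi\|_2^2}]\le e^{-0.76d}\,\E e^{\|\xi\|_2^2/3}=e^{-0.76d}\,3^{d/2}\le e^{-d/5}.
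\]
By \eqref{eq:det} and \eqref{eq:taylor} at $t=\mathrm i\beta\rho$, we get $\psi(\beta)=e^{-\beta^2/2}(e^{\mathrm i\beta\rho}+O(e^{-d/8}))$. For $|\beta|>\sqrt d$ we use $|\psi(\beta)|\le e^{-\beta^2/4}$.

By Fourier inversion, the density of $Y$ restricted to $\mathcal E$ is everywhere within $O(e^{-d/8})$ of the density of $\mathcal N(\rho,1)$. The total variation distance is at most the integral of the amount by which the second density exceeds the first. This integral is $O(\sqrt d\,e^{-d/8})$ within distance $\sqrt d$ of $\rho$, and $O(e^{-d/2})$ elsewhere.
\end{proof}

\begin{lemma}\label{lem:gauss}
For $z$ of dimension $\poly(n)$ and an integer $1\le k\le\poly(n)$, there is a linear sketch with $O(k\log n)$ counters, of which each update changes $O(\log n)$, with the following property. If $\sum_j\min\{1,z_j^2\}\le k$, its output is within distance $O(n^{-c})$ of $\mathcal N(z,\Id)$.
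\end{lemma}
\begin{proof}
Run count-sketch. Independently, hash the coordinates into $k$ buckets, and apply a separate Gaussian matrix with $d=\Theta(\log n)$ rows to each bucket.

At most $k$ entries of $z$ exceed $1$ in magnitude, and $\|z_{\mathrm{tail}(k)}\|_2^2\le k$. So we may assume $\|z'-z\|_\infty\le1$. Let $\hat z_j=z'_j$ if $|z'_j|>2$, and $\hat z_j=0$ otherwise. Then $\hat z$ is $k$-sparse, and $x=z-\hat z$ satisfies $x_j^2\le9\min\{1,z_j^2\}$. The vector $x$ is independent of the buckets and of their matrices. By a Chernoff bound, with probability $1-n^{-c}$ its restriction to each bucket has squared norm $O(\log n)\le d/100$. We obtain the Gaussian counters of $x$ by subtracting those of $\hat z$. Now apply Lemma~\ref{lem:dense} in each bucket, and add $\hat z$ to the result.
\end{proof}

\section{Decomposing a Channel into Scales}

This section proves the structural result behind our algorithm. For $h\ge1$, let $\kappa(h)=K_\eta(h)+1/n$. Like $K_\eta$, the function $\kappa$ is nondecreasing, and $\kappa(h)/h^2$ is nonincreasing.

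\begin{theorem}\label{thm:decomp}
Suppose $L\eta\le1$. There are nonnegative $\alpha_0,\dots,\alpha_L:\Z\to\ell_1(\Y)$ with $\|\alpha_l\|\le2$, such that $P=\sum_l\Lambda_{2^l}*\alpha_l$ satisfies $\|P-W\|_I\lesssim L^2\eta$, and
\[
\sum_{l=0}^L\|\alpha_l\|\min\{1,a^2/4^l\}\lesssim L^5\kappa(a)\qquad\text{for all }1\le a\le M .
\]
\end{theorem}

The important point is that one decomposition works for all magnitudes $a$. We first treat a single nonnegative function with small second differences.

\begin{lemma}\label{lem:smooth}
Every bounded $u\ge0$ can be written as $u=\sum_{l=0}^L\Lambda_{2^l}*\alpha_l$, where $0\le\alpha_l\le u$ for all $l$, and $\|\alpha_l\|\lesssim L\,4^l\|Du\|$ for $l<L$.
\end{lemma}
\begin{proof}
Let $c_l=(u-l\,R_{2^l}u)_+$, so that $c_0=u$. Fix $l$, put $s=2^l$, and let $B_s=\frac14(\delta_{-s}+2\delta_0+\delta_s)$. Note that $\Lambda_{2s}=\Lambda_s*B_s$. We claim that $B_s*c_{l+1}\le c_l$.

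Fix an integer $a$ and a symbol of $\Y$. For $x\in\{a-s,a,a+s\}$, the window in the definition of $R_{2s}u(x)$ contains that of $R_su(a)$. Hence $R_{2s}u(x)\ge2R_su(a)$. In particular, $c_{l+1}(a)\le c_l(a)$. If at least one of $c_{l+1}(a\pm s)$ is positive, then $u\ge0$ and \eqref{eq:R} give
\begin{align*}
c_{l+1}(a-s)+c_{l+1}(a+s)&\le u(a-s)+u(a+s)-2(l+1)R_su(a)\\
&\le2u(a)-2l\,R_su(a)\le2c_l(a).
\end{align*}
If both are zero, their sum is trivially at most $2c_l(a)$. This proves the claim.

Set $\alpha_l=c_l-B_{2^l}*c_{l+1}$ for $l<L$, and $\alpha_L=c_L$. Then $0\le\alpha_l\le u$, and the sum telescopes to $\Lambda_1*c_0=u$. For $l<L$,
\[
\alpha_l\le u-B_s*\big(u-(l+1)R_{2s}u\big)=-\tfrac14D_su+(l+1)\,B_s*R_{2s}u ,
\]
and the norm bound follows from \eqref{eq:R}.
\end{proof}

To merge two minorants, we would like to add the positive part of their difference. This would create corners, so we use the following substitute.

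\begin{lemma}\label{lem:positive}
Let $h\ge1$ be an integer, and suppose $\|Du\|\le\lambda$ and $\|u_-\|\le\lambda h^2$. Then there is a function $u^\circ$ with
\[
0\le u^\circ\le u_+,\qquad\|u-u^\circ\|\le C_0\lambda h^2,\qquad\|Du^\circ\|\le C_0\lambda,
\]
where $C_0\ge1$ is an absolute constant.
\end{lemma}
\begin{proof}
We work with one symbol at a time. Let $b=u-R_hu$. Let $e(a)=b(a)$ if $b$ is positive at all of $a-h$, $a$ and $a+h$, and let $e(a)=0$ otherwise. Define $u^\circ=\Lambda_h*e\ge0$.

The function $u^\circ$ is the average, over the $h$ cosets of $h\Z$, of the linear interpolant of $e$ on that coset. Consider one cell $[a,a+h]$. There, the interpolant of $u$ differs from $u$ by at most $h\sum_{a<x<a+h}|Du(x)|$. This is at most both $R_hu(a)$ and $R_hu(a+h)$, so the interpolant of $b$ is at most $u$. If $e$ is positive at either end of the cell, then $b$ is positive at both ends, and so $e\le b$ at both. Otherwise the interpolant of $e$ is zero on the cell. In either case it is at most $u_+$. Hence $u^\circ\le u_+$.

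Next we bound $e-b$. If $b(a)>0\ge b(a-h)$, then
\[
b(a)=D_hb(a-h)+2b(a-h)-b(a-2h)\le|D_hb(a-h)|+b_-(a-2h).
\]
The same holds on the other side. So in all cases,
\[
|e(a)-b(a)|\le b_-(a)+\sum_{\pm}\big(|D_hb(a\pm h)|+b_-(a\pm2h)\big).
\]
By \eqref{eq:R} and the hypotheses, $\|b-u\|$, $\|b_-\|$ and $\|D_hb\|$ are all $O(\lambda h^2)$. Summing over symbols gives $\|e-u\|\lesssim\lambda h^2$. Since $\Lambda_h$ is symmetric, $\|\Lambda_h*u-u\|\le\lambda h^2$ by \eqref{eq:R}. Therefore $\|u^\circ-u\|\lesssim\lambda h^2$. Finally, by \eqref{eq:tri},
\[
\|Du^\circ\|=h^{-2}\|D_he\|\le h^{-2}\big(\|D_hu\|+4\|e-u\|\big)\lesssim\lambda .\qedhere
\]
\end{proof}

Let $H$ be the largest power of two that is at most $M$. In the rest of this section, a \emph{scale} is a power of two in $[1,H]$. There are at most $L$ scales. For each scale $h$, fix an $\eta$-minorant $g_h$ with deficit at most $\kappa(h)$ and with $\|Dg_h\|\le\kappa(h)/h^2$.

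These minorants are close to each other on $I$, but may be far apart outside it. The next lemma places them under a common function on all of $\Z$.

\begin{lemma}\label{lem:extend}
Suppose $L\eta\le1$ and $\kappa(H)\ge\eta$. Let $h_*$ be the smallest scale with $\kappa(h_*)\ge\eta$. There is a function $F\ge0$ on $\Z$ with $\|F\|\le2$ and $\|F-W\|_I\le L\eta$, and for each scale $h\ge h_*$ there is a function $b_h\le F$, possibly with negative entries, such that
\[
\|F-b_h\|+h^2\|Db_h\|\lesssim L^2\kappa(h).
\]
\end{lemma}
\begin{proof}
All scales in this proof are at least $h_*$. On $I$, let $F=\max\{W,\max_hg_h\}$. Then $\|F-W\|_I\le L\eta$. Since $g_h\le F$ on $I$, comparing masses gives $\|F-g_h\|_I\le\kappa(h)+L\eta\lesssim L\kappa(h)$.

For a scale $r<H$, let $\gamma_r=g_r-g_{2r}$. Then $\|\gamma_r\|_I+r^2\|D\gamma_r\|\lesssim L\kappa(r)$. Define the vector
\[
E_r=\sum_\pm\Big(|\gamma_r(\pm M)|+|\gamma_r(\pm(M-r))|+r\sum_{|x\mp M|\le3r}|D\gamma_r(x)|\Big)\in\ell_1(\Y),
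\]
so that $\|E_r\|_1\lesssim L\kappa(r)$. Within distance $2r$ of $M$, the slope of $\gamma_r$ differs from its average slope on $[M-r,M]$ by at most $\sum_{|x-M|\le3r}|D\gamma_r(x)|$. The same holds near $-M$. Thus, whenever $a$ is within distance $2r$ of $\pm M$,
\begin{equation}\label{eq:boundary}
r\,|\gamma_r(a+1)-\gamma_r(a)|\le E_r\qquad\text{and}\qquad|\gamma_r(a)|\le3E_r .
\end{equation}

Fix a smooth nonincreasing $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $\chi_r(a)=\chi((|a|-M)/r)$. Its first and second differences are $O(1/r)$ and $O(1/r^2)$, and it is constant on $\{a-1,a,a+1\}$ unless $M\le|a|\le M+r$. So the product rule and \eqref{eq:boundary} give $\|D(\chi_r\gamma_r)\|\lesssim L\kappa(r)/r^2$. Put
\[
\bar g_h=g_H+\sum_{h\le r<H}\chi_r\gamma_r .
\]
Then $\bar g_h=g_h$ on $I$. Since $\kappa(r)/r^2$ is nonincreasing, $\|D\bar g_h\|\lesssim L^2\kappa(h)/h^2$. Since $\chi_r\le\chi_{2r}$, summation by parts shows that each $\bar g_h(a)$ is a convex combination of the vectors $g_r(a)$. In particular, it is nonnegative and has mass at most $1$.

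Outside $I$, let $F=\bar g_{h_*}$. There, \eqref{eq:boundary} gives $|F-\bar g_h|\le3\sum_{r<h}E_r$. So we can take $b_h=\bar g_h-3\sum_{r<h}E_r$. The subtracted vector has norm $O(L^2\kappa(h))$, and it does not depend on $a$, so it leaves second differences unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Let $\lambda(h)=CL^2\kappa(h)/h^2$, where $C$ is the constant implicit in Lemma~\ref{lem:extend}. Then $\lambda(2h)\le\lambda(h)\le4\lambda(2h)$. Call a function $u\ge0$ \emph{cheap} if
\[
\min\{\|u\|,\ a^2\|Du\|\}\lesssim L^2\kappa(a)\qquad\text{for all }1\le a\le M .
\]
By the monotonicity of $\kappa(h)$ and of $\kappa(h)/h^2$, and because $M<2H$, either of the following conditions makes $u$ cheap:
\begin{enumerate}
\item[(i)] $\|Du\|\lesssim\lambda(H)$;
\item[(ii)] $\|u\|\lesssim\lambda(h)h^2$ and $\|Du\|\lesssim\lambda(h)$ for some scale $h$.
\end{enumerate}

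We will construct $P$ as a sum of $O(L)$ cheap functions, with $\|P\|\le2$ and $\|P-W\|_I\lesssim L^2\eta$. This is enough. Indeed, apply Lemma~\ref{lem:smooth} to each summand and add the results, so that $0\le\alpha_l\le P$. One summand $u$ and one level $l<L$ contribute $O(L)\min\{\|u\|,a^2\|Du\|\}\lesssim L^3\kappa(a)$ to the sum in the theorem. There are $O(L^2)$ such terms. The level $L$ contributes at most $2M^2/4^L\le\kappa(a)$.

If $\kappa(H)<\eta$, take $P=g_H$. It satisfies (i), and $\|P-W\|_I\le3\eta$ by Fact~\ref{fact:K}.

Otherwise, apply Lemma~\ref{lem:extend}, and let $C_1=1+2C_0$. Start at $h_*$, and repeatedly move to the smallest scale at which $\lambda$ has dropped by a factor of at least $C_1$, until there is none. List the visited scales as $h_1>\dots>h_J=h_*$, and write $\lambda_j=\lambda(h_j)$. Then
\[
\lambda_1\le C_1\lambda(H),\qquad C_1\lambda_{j-1}\le\lambda_j\le4C_1\lambda_{j-1}\quad(j\ge2).
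\]
We construct functions $0=P_0\le P_1\le\dots\le P_J\le F$ such that, for $j\ge1$,
\begin{equation}\label{eq:invariant}
\|F-P_j\|\le C_1\lambda_jh_j^2\qquad\text{and}\qquad\|DP_j\|\le C_1\lambda_j .
\end{equation}
Given $P_{j-1}$, let $u=b_{h_j}-P_{j-1}$. By \eqref{eq:invariant} and the spacing of the scales, $\|DP_{j-1}\|\le\lambda_j$. Hence $\|Du\|\le2\lambda_j$. Also $u_-\le F-b_{h_j}$, so $\|u_-\|\le\lambda_jh_j^2$. Apply Lemma~\ref{lem:positive} with $2\lambda_j$ and $h_j$, and set $P_j=P_{j-1}+u^\circ$. Then $P_j\le\max\{P_{j-1},b_{h_j}\}\le F$. Moreover,
\[
\|F-P_j\|\le\|F-b_{h_j}\|+\|u-u^\circ\|\le C_1\lambda_jh_j^2,\qquad\|DP_j\|\le\lambda_j+2C_0\lambda_j ,
\]
which proves \eqref{eq:invariant}.

The increment $P_1$ satisfies (i). For $j\ge2$, the increment $P_j-P_{j-1}$ is at most $F-P_{j-1}$, and its second differences have norm $O(\lambda_{j-1})$. So it satisfies (ii) with $h=h_{j-1}$.

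If $h_*>1$, then $\kappa(h_*)\le4\kappa(h_*/2)<4\eta$. Hence $\|F-P_J\|\lesssim L^2\eta$, and we take $P=P_J$. If $h_*=1$, then $F-P_J$ satisfies (ii) with $h=1$, because $\|Du\|\le4\|u\|$ for every $u$. In this case we take $P=F$.
\end{proof}

\section{The Sampling Algorithm}

Theorem~\ref{thm:decomp} calls for triangular noise, while Lemma~\ref{lem:gauss} supplies Gaussian noise. To connect them, we write the uniform distribution as an approximate mixture of Gaussians, few of which are narrow. A related decomposition into Irwin--Hall distributions appears in \cite{HLLD24}.

\begin{lemma}\label{lem:mixture}
For $T\ge1$ there is a random pair $(\mu,\sigma)\in[0,1]\times\{1,\frac12,\frac14,\dots\}$ with the following properties. For an independent standard Gaussian $N$, the variable $\mu+\sigma N$ is within distance $2e^{-T^2/2}$ of the uniform distribution on $[0,1]$. Moreover, $\Pr[\sigma<t]\le6Tt$ for all $t>0$.
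\end{lemma}
\begin{proof}
Let $X$ be uniform on $[0,1]$, and let $Z_t$ be the position at time $t^2$ of a Brownian motion started at $X$. Let $\sigma$ be the largest $t\in\{1,\frac12,\dots\}$ with $Z_t\in[Tt,1-Tt]$, and let $\mu=Z_\sigma$. For each such $t$,
\[
\Pr[\sigma<t]\le\Pr\big[Z_t\notin[Tt,1-Tt]\big]\le2Tt+t\,\E|N|\le3Tt .
\]
So $\sigma$ exists almost surely, and rounding up gives the bound for all $t$.

The event $\sigma=t$ depends only on $(Z_{t'})_{t'\ge t}$. Given these values, $X$ has the law $\mathcal N(Z_t,t^2)$ conditioned on $[0,1]$. When $\sigma=t$, this conditioning removes mass at most $2e^{-T^2/2}$.
\end{proof}

The algorithm is shown in Figure~\ref{fig:alg}. Each coordinate is duplicated $O(\log^2n)$ times, and each copy makes one attempt to produce the output.

\begin{figure}[ht]
\fbox{\parbox{0.97\textwidth}{\texttt{Channel Sampler}

Take $\alpha_0,\dots,\alpha_L$ from Theorem~\ref{thm:decomp}, and let $w_l=\|\alpha_l\|$ and $B=\sum_lw_l$. Set $Q=\Theta(B\log n)$, $T=\Theta(\sqrt{\log n})$ and $k'=\Theta(kL^8)$, with large enough constants.
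\begin{enumerate}
\item For each copy $(i,j)\in[n]\times[Q]$ independently, choose a level $l$ with probability $w_l/B$, and let $s=2^l$. Draw two independent pairs from Lemma~\ref{lem:mixture}, and name them $(\mu,\sigma)$ and $(\mu',\sigma')$ so that $\sigma\ge\sigma'$.
\item Maintain the sketch of Lemma~\ref{lem:gauss}, with parameter $k'$, on the vector $z_{ij}=f_i/(s\sigma)$. Let $\tilde z$ be its output.
\item For each copy, draw a standard Gaussian $N'$ and set
\[x_{ij}=\lfloor s\sigma\tilde z_{ij}+s\mu\rfloor+\lfloor s(\mu'+\sigma'N')\rfloor-(s-1).\]
The copy returns the symbol $o\in\Y$ with probability $\alpha_l(x_{ij})_o/w_l$, and \texttt{FAIL} with the remaining probability.
\item Let $y_i$ be the first symbol returned by a copy of $i$, or a fixed symbol if all copies fail.
\end{enumerate}}}
\caption{The sampler for a general channel.}\label{fig:alg}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
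We may assume that $k\le n$. We may also assume that $L^2\eta$ is below a small constant, since otherwise a constant channel can serve as $W'$. Then $\|P(a)\|_1\ge1/2$ for $a\in I$, and so $1/2\le B\le2(L+1)$. Define $W'(a)=P(a)/\|P(a)\|_1$. It is within distance $O(L^2\eta)$ of $W(a)$.

\emph{The sketch is large enough.} Consider a copy of a coordinate with $|f_i|=a\ge1$, and condition on its level. Since $\sigma$ is the larger of two independent values, $\Pr[\sigma<t]\le36T^2t^2$. With $\beta=36T^2a^2/s^2\ge1/\poly(n)$, we get
\[
\E\min\{1,z_{ij}^2\}=\int_0^1\Pr\Big[\sigma<\frac a{s\sqrt u}\Big]du\le\int_0^1\min\{1,\beta/u\}\,du\lesssim L^2\min\{1,a^2/s^2\}.
\]
Average over the level and sum over the copies. By Theorem~\ref{thm:decomp},
\[
\E\sum_{i,j}\min\{1,z_{ij}^2\}\lesssim\frac QB\,L^7\sum_{i:f_i\ne0}\kappa(|f_i|)\lesssim L^8(k+1).
\]
The terms are independent and lie in $[0,1]$. By a Chernoff bound, their sum is at most $k'$ with probability $1-n^{-c}$.

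\emph{The output has the right law.} By Lemma~\ref{lem:gauss}, at a cost of $O(n^{-c})$ in total variation, we may replace $\tilde z$ by $z+N$, where $N$ is a standard Gaussian vector independent of Step~1. The copies are now independent. Since $f_i$ is an integer,
\[
x_{ij}=f_i+\lfloor s(\mu+\sigma N_{ij})\rfloor+\lfloor s(\mu'+\sigma'N')\rfloor-(s-1).
\]
This expression is symmetric in the two pairs, so sorting them did not change its law. By Lemma~\ref{lem:mixture}, at a further total cost of $O(n^{-c})$, we may assume that $x_{ij}-f_i\sim\Lambda_s$ given the level. A copy of $i$ then returns $o$ with probability
\[
\sum_l\frac{w_l}B\cdot\frac{(\Lambda_{2^l}*\alpha_l)(f_i)_o}{w_l}=\frac{P(f_i)_o}B .
\]
So it succeeds with probability at least $1/(2B)$, and on success its output has law $W'(f_i)$. With probability $1-n^{-c}$, every coordinate has a successful copy.

\emph{Precision and space.} With probability $1-n^{-c}$, every $s\sigma$ is a power of two between $1/\poly(n)$ and $\poly(n)$, and every Gaussian is at most $n$ in magnitude. Round the Gaussian matrices and $\Gamma$ to $O(\log n)$ bits. Given the matrices, the output of Lemma~\ref{lem:dense} is a spherical Gaussian of variance at least $1/2$. Rounding moves its mean and variance by an arbitrarily small inverse polynomial, so it changes the law of $\tilde z$ by $O(n^{-c})$. The arguments of the floors in Step~3 have densities bounded by $\poly(n)$. Hence rounding the remaining variables to $O(\log n)$ bits changes some $x_{ij}$ only with probability $O(n^{-c})$.

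The sketch thus has $O(k'\log n)$ counters of $O(\log n)$ bits, for a total of $O(k\log^{10}n)$ bits. An update changes $O(Q\log n)$ of them.
\end{proof}

\section{Derandomizing the Algorithm}

The random oracle can be removed when the output is short. We use Nisan's generator, in the way introduced to streaming by Indyk \cite{Ind06}.

\begin{fact}[\cite{Nis92}]\label{fact:nisan}
For $S\ge\log n$, a seed of $O(S\log n)$ bits can be expanded into $n$ blocks of $S$ bits, each computable in space $O(S\log n)$, with the following property. For any non-uniform machine that reads the blocks in order and keeps $S$ bits between them, the acceptance probability is within $2^{-S}$ of its value on uniform blocks.
\end{fact}

\begin{proposition}\label{prop:derand}
In Theorem~\ref{thm:upper}, let $|\Y|\le\poly(n)$. Suppose that only a fixed set of $r$ coordinates is to be reported, or that with probability $1-n^{-c}$ a sample from $\bigotimes_iW'(f_i)$ differs from a default symbol in at most $r$ places. Then the same guarantee on the output holds without an oracle, in $\tilde O(k+r)$ bits.
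\end{proposition}
\begin{proof}
Let the $i$-th block hold the $\tilde O(1)$ random bits attached to the copies of $i$, including those used in decoding. Let the \emph{summary} consist of the counters, the vector $\hat z$ of Lemma~\ref{lem:gauss}, and the Gaussian counters of $\hat z$. We abort in the unlikely event that $\hat z$ is not $k'$-sparse. The summary then has $\tilde O(k)$ bits, and together with the $i$-th block it determines $y_i$.

Fix $f$, a candidate summary, and a candidate answer listing at most $r$ coordinates with their symbols. A machine with these built in can check both candidates in one pass over the blocks, using $\tilde O(k)$ bits. It recomputes both sets of counters, checks each entry of $\hat z$ against the candidate count-sketch table, and compares each reported $y_i$ with the answer. There are $2^{\tilde O(k+r)}$ pairs of candidates. Apply Fact~\ref{fact:nisan} with a large enough $S=\tilde O(k+r)$, and sum the errors over all pairs.
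\end{proof}

For long outputs the oracle is essential, in contrast with the single sample of \cite{JW18}. Let $\epsilon=n^{-1/2}$ and $M=1$, and let $W(a)$ be the distribution on $\{-1,1\}$ with mean $\epsilon a$. Extending the mean to $\Z$ as $\sin(a\arcsin\epsilon)$ shows that $K_0(1)=O(1/n)$. So with an oracle, $\tilde O(1)$ bits suffice for all $f\in I^n$.

\begin{proposition}
Suppose that the output is computed from an $S$-bit final state and fresh coins only. Then a perfect sampler for this channel, with $c\ge2$, needs $S=\Omega(\sqrt n)$.
\end{proposition}
\begin{proof}
Let $f$ be uniform on $\{-1,1\}^n$, and let $Z$ be the final state. Put $\bar f=\E[f\mid Z]$ and $\bar y=\E[y\mid Z]$. A random sign with mean $t$ has entropy between $\ln2-t^2$ and $\ln2-t^2/2$ nats. By subadditivity of entropy, $\E\|\bar f\|_2^2\le2S$. Given $f$, the law of $y$ is within $O(n^{-2})$ of the ideal one, so its entropy differs from the ideal entropy by $O(1)$. Therefore
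\[
n\ln2-O(1)\le\mathrm H(y\mid f)\le S+\mathrm H(y\mid Z)\le S+n\ln2-\tfrac12\E\|\bar y\|_2^2 .
\]
Since $f$ and $y$ are independent given $Z$, the Cauchy--Schwarz inequality gives $\E\langle f,y\rangle=\E\langle\bar f,\bar y\rangle\lesssim S+1$. But $\E\langle f,y\rangle\ge\epsilon n-o(1)$.
\end{proof}

\section{Computing the Cost of Particular Channels}\label{sec:examples}

We now verify Figure~\ref{fig:table} and prove the applications. Write $\Ber(t)$ for the distribution on $\{0,1\}$ with mean $t$.

\begin{lemma}\label{lem:phi}
Let $\phi:[0,\infty)\to[0,1]$ be twice continuously differentiable, with $\phi(0)=0$ and $|t\phi'(t)|+|t^2\phi''(t)|\lesssim\min\{1,t\}$. Let $p>0$ and $q=\min\{p,2\}$. Then the channel $\Ber(\phi(|a/\tau|^p))$ has $K_0(h)\lesssim\min\{1,(h/\tau)^q\}$.
\end{lemma}
\begin{proof}
Let $w(a)=\phi(|a/\tau|^p)$. For real $a\ne0$, each of $w(a)$, $|aw'(a)|$ and $|a^2w''(a)|$ is $O(|a/\tau|^q)$. Let $\tilde w(a)=w(a)(1-\chi(|a|/h-1))$, with $\chi$ as in Lemma~\ref{lem:extend}. This function is zero for $|a|\le h$ and equals $w$ for $|a|\ge2h$. Since $q\le2$, it satisfies $|\tilde w''|\lesssim h^{q-2}/\tau^q$ everywhere. Let $\pi=\max_{|a|\le2h}w(a)\lesssim(h/\tau)^q$. Then $(1-\pi)\Ber(\tilde w(a))$ is a $0$-minorant with the required cost.
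\end{proof}

The lemma applies to $\phi(t)=1-e^{-t}$, which gives the upper bound in the first row of Figure~\ref{fig:table}. The lower bound is Fact~\ref{fact:K} at $a=0$. The second row is established in the next proof.

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
In (a), coordinate $i$ is included with probability $1-e^{-|f_i/\tau|^p}$. So $\sum_iK_0(|f_i|)\lesssim\E|\mathcal S|$ by Lemma~\ref{lem:phi}. Also, $|\mathcal S|\lesssim k+\log n$ with probability $1-n^{-c}$. Apply Theorem~\ref{thm:upper} and Proposition~\ref{prop:derand}.

In (b), the channel is $W(a)=\Ber(\phi(|a/\tau|^p))$ with $\phi(t)=\min\{1,t\}$. Let $1\le h\le\tau$ and $x=h/\tau$. Since $\|D_hW(\tau)\|_1=2(1-(1-x)^p)\ge2x$, Fact~\ref{fact:K} gives
\[
K_\eta(h)\ge x/2-2\eta .
\]
Take $h=\lceil\tau\max\{8\eta,n^{-1/p}\}\rceil$. Let $v$ have $\lfloor x^{-p}\rfloor\le n$ entries equal to $h$, and the rest zero. Every vector in $\mathcal B(v)$ has $\E|\mathcal S|\le2$, and $\sum_iK_\eta(v_i)=\Omega(x^{1-p})$. The lower bounds now follow from Theorem~\ref{thm:lower}.

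For the upper bounds, let $0<b\le1$. Let $\phi_b$ be the convolution of $\min\{1,(1+b)t\}$ with a fixed smooth symmetric probability density, scaled to have radius $b/4$. This function is concave, vanishes at $0$, and equals $1$ for $t\ge1$. Hence $\phi\le\phi_b\le(1+b)\phi$ on $[0,\infty)$. Its first derivative is at most $2$. Its second derivative is $O(1/b)$, and is supported in $[1/4,1]$. The proof of Lemma~\ref{lem:phi} therefore gives a $0$-minorant $g$ of $\Ber(\phi_b(|a/\tau|^p))$ with cost $O(x^p+x^2/b)$.

With $b=\eta$, this $g$ is an $\eta$-minorant of $W$. With $b=x$, the function $g/(1+b)$ is a $0$-minorant of $W$ with cost $O(x)$. Thus
\[
K_\eta(h)\lesssim x^p+\min\{x,x^2/\eta\}\qquad\text{and}\qquad K_0(h)\lesssim x .
\]
At most two coordinates exceed $\tau$ in magnitude. For the others, the values $x_i=|f_i|/\tau$ satisfy $\sum_ix_i^p\le2$. We have $\min\{x,x^2/\eta\}\le x^p\eta^{1-p}$, and $\sum_ix_i\lesssim n^{1-1/p}$ by H\"older's inequality. So the total cost is $O(\min\{\eta^{1-p},n^{1-1/p}\})$. Apply Theorem~\ref{thm:upper} with $c+1$ in place of $c$ and with $\eta/\Theta(\log^2n)$ in place of $\eta$, or with $\eta=0$ for a perfect sample. Proposition~\ref{prop:derand} removes the oracle, with $r=1$ for the marginals and $r=O(\log n)$ for the perfect sample.
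\end{proof}

\begin{corollary}[cf.\ \cite{JW18,WXZ25}]\label{cor:lp}
For each constant $p>0$, there is a perfect $L_p$ sampler that uses $\tilde O(n^{\max\{0,1-2/p\}})$ bits.
\end{corollary}
\begin{proof}
Use $\phi(t)=t/(1+t)$, and run $O(\log n)$ independent samplers for each power of two $\tau\le\poly(n)$. An independent sketch of the stated size estimates $\|f\|_p$ within a factor of $2$ with probability $1-n^{-c}$ \cite{Ind06,AKO11}. Use it to select $\tau$ with $\|f\|_p\le\tau\le8\|f\|_p$. By Lemma~\ref{lem:phi} and H\"older's inequality, the total cost at this $\tau$ is $O(n^{\max\{0,1-2/p\}})$.

Let $u_i=|f_i/\tau|^p$. The sampled set equals $\{i\}$ with probability $u_i/\prod_j(1+u_j)$. This is proportional to $|f_i|^p$, and its sum over $i$ is at least $8^{-p}/e$. So we output the first singleton that we see. The sets are small, so Proposition~\ref{prop:derand} applies.
\end{proof}

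\paragraph{Additive noise.}
Let $W(a)$ be the law of $a+Z$, where $Z$ has law $\mu$. Suppose first that $\mu(z)\propto e^{-|z|/\tau}$. Then $D_h\mu(z)=2(\cosh(h/\tau)-1)\mu(z)$ for $|z|\ge h$. Since $D\mu$ sums to zero, $\|D\mu\|_1\lesssim\tau^{-2}$. So the translates of $\mu$ form a minorant with cost $O(h^2/\tau^2)$. For $h\le\tau$, the same identity gives $\|D_h\mu\|_1=\Omega(h^2/\tau^2)$, and Fact~\ref{fact:K} gives the matching lower bound.

Now let $\mu$ be uniform on $\{1,\dots,\tau\}$. Delete $h$ points from each end of its support, and convolve what remains with $\Lambda_h$. The translates of the result form a $0$-minorant with deficit at most $2h/\tau$. By \eqref{eq:tri}, its second differences have norm at most $4/(h\tau)$. The lower bound follows from $\|D_h\mu\|_1\ge2h/\tau$.

\paragraph{Avoiding the input.}
Let $W(a)$ be uniform on the residues modulo $\tau$ other than $a$, and let $g$ be an $\eta$-minorant. For each symbol $o\in\{0,\dots,\tau-1\}$, the function $g_o$ is nonnegative, and $g_o(o)\le\eta$. Hence $g_o(o-1)-g_o(o)\le\eta+|Dg_o(o)|$. Summing differences from $o$ down to $0$ gives
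\[
g_o(0)\le2\tau\eta+\tau\sum_{0\le a<\tau}|Dg_o(a)| .
\]
Summing over $o$ gives $1-\pi\le2\tau^2\eta+\tau^2\|Dg\|$. So $K_\eta(\tau)\ge1-2\tau^2\eta$. With $\tau=n$, $\eta=O(n^{-3})$ and $v=(n,\dots,n)$, Theorem~\ref{thm:lower} gives the bound $\Omega(n/\log n)$ stated in the introduction.

\section{Lower Bounds}

In this section we prove Theorem~\ref{thm:lower}. Let $\omega$ denote all the randomness of the algorithm, including the oracle. Given $\omega$, the algorithm is deterministic.

\subsection{The Hard Streams}

For each $i$ with $v_i\ge1$, let $b_i$ be the largest power of two with $3b_i-2\le v_i$. Then $b_i>v_i/6$. Assign to coordinate $i$ a list of \emph{steps} $d_{1,i},d_{2,i},\dots$ as follows. The first two steps equal $b_i$. They are followed by four copies of each power of two smaller than $b_i$. The steps sum to $6b_i-4$, an even number that is at most $2v_i$. Pad all lists with zeros to a common length $m=O(\log n)$. If $v_i=0$, all steps are zero.

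For $t\in[m]$ and $i\in[n]$, draw independently a uniform $A_{t,i}\in[n]$ and a uniform bit $\varepsilon_{t,i}$. Let $X_{t,i}=A_{t,i}+\varepsilon_{t,i}$. The stream begins with $m$ blocks. Block $t$ adds $d_{t,i}X_{t,i}$ to coordinate $i$, for every $i$. Let $\Pi$ be the list of the $m$ memory states at the ends of these blocks, and let $Z_i=\sum_td_{t,i}X_{t,i}$.

For an index $i$ and a value $a\in I$, the \emph{$(i,a)$-ending} of the stream is the following. From each coordinate $j\ne i$, subtract the integer $\sum_td_{t,j}(A_{t,j}+\frac12)$. Then add $a-Z_i$ to coordinate $i$. The final vector has $f_i=a$, and for $j\neq i$ it has
\[
|f_j|=\Big|\sum_td_{t,j}\big(\varepsilon_{t,j}-\tfrac12\big)\Big|\le v_j .
\]
So it lies in $\mathcal B(v)$. The stream has $O(n\log n)$ updates of magnitude $O(nM)$.

Let $\Xi_i=(\omega,\Pi,(A_{t,j})_{t\in[m],\,j\ne i})$. After the $(i,a)$-ending, the output $y_i$ is determined by $\Xi_i$ and the last update. We write it as $\Phi_{\Xi_i}(a-Z_i)$, and define $\Phi_{\Xi_i}$ arbitrarily on integers that are too large to be updates.

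Given $\Xi_i$, the variables $X_{1,i},\dots,X_{m,i}$ are independent. To see this, fix $\omega$ and the $A_{t,j}$ with $j\ne i$. The blocks are still independent, and the event that $\Pi$ takes a given value is an intersection of one event for each block.

Let $q_{t,i}$ be the law of $X_{t,i}$ given $\Xi_i$, and define its \emph{defect} by
\[
\theta_{t,i}=\frac12\sum_{x\in\Z}|q_{t,i}(x)-q_{t,i}(x+1)| .
\]

\begin{lemma}\label{lem:info}
$\sum_{t,i}\E\,\theta_{t,i}^2\lesssim m(S+1)$.
\end{lemma}
\begin{proof}
Let $J_{t,i}=\mathrm I(\varepsilon_{t,i};\Pi\mid A,\omega)$ denote conditional mutual information. The bits $\varepsilon_{t,i}$ are independent given $(A,\omega)$, so $\sum_{t,i}J_{t,i}\le\mathrm H(\Pi)\le mS$.

Fix $t$ and $i$, and write $q=q_{t,i}$. Let $\beta=|2\Pr[\varepsilon_{t,i}=1\mid A_{t,i},\Xi_i]-1|$. The pair $(A_{t,i},\Xi_i)$ is a function of $(A,\omega,\Pi)$, so Pinsker's inequality gives $\E\beta^2\le2J_{t,i}$.

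Given $X_{t,i}$, the pair $(A_{t,i},\varepsilon_{t,i})$ is independent of $\Xi_i$. Also, $\varepsilon_{t,i}$ is uniform given $X_{t,i}=x$, for each $2\le x\le n$. Hence, for $2\le x\le n-1$,
\[
\Pr[A_{t,i}=x,\ \varepsilon_{t,i}=0\mid\Xi_i]=\tfrac12q(x),\qquad\Pr[A_{t,i}=x,\ \varepsilon_{t,i}=1\mid\Xi_i]=\tfrac12q(x+1).
\]
It follows that $\E[\beta\mid\Xi_i]\ge\frac12\sum_{x=2}^{n-1}|q(x)-q(x+1)|$. Adding the boundary terms gives
\[
\theta_{t,i}\le\E[\beta\mid\Xi_i]+q(\{1,2,n,n+1\}).
\]
The last term is at most $1$, and its expectation is at most $3/n$. So $\E\theta_{t,i}^2\le4J_{t,i}+6/n$. Now sum over $t$ and $i$.
\end{proof}

\subsection{From an Algorithm to a Minorant}

The next lemma uses the extraction of a fair coin from a nearly shift-invariant distribution, a device that goes back to Mineka \cite{Min73} and McDonald \cite{McD79}.

\begin{lemma}\label{lem:minorant}
For every $i$, we have $K_\eta(v_i)\lesssim\sum_t\E\,\theta_{t,i}^2$.
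\end{lemma}
\begin{proof}
We may assume $v_i\ge1$. We drop the index $i$, and condition on $\Xi$. Let $Q_t$ be the conditional law of $d_tX_t$. The conditional law of $Z$ is then $Q_1*\dots*Q_m$.

Let $C_d=\frac12(\delta_0+\delta_d)$. The measure $r(x)=\min\{q_t(x),q_t(x+1)\}$ has mass $1-\theta_t$, and it satisfies $C_1*r\le q_t$. Therefore
\[
Q_t=(1-\theta_t)\,C_{d_t}*Q_t'+\theta_t\,Q_t''
\]
for some distributions $Q_t'$ and $Q_t''$. Suppose that blocks $t$ and $t'$ have the same step $d$. In the expansion of $Q_t*Q_{t'}$, every term has a factor $C_d$, except one of mass $\theta_t\theta_{t'}$.

Split the four blocks of each step $d<b$ into two such pairs. The convolution $C_1*C_2*C_4*\dots*C_{b/2}$ is uniform on $\{0,\dots,b-1\}$, and two copies of it convolve to a translate of $\Lambda_b$. So there is a nonnegative measure $\zeta$, with mass between $1-\sum_{\text{pairs}}\theta_t\theta_{t'}$ and $1$, such that
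\[
\mu_\Xi:=Q_1*Q_2*\Lambda_b*\zeta\ \le\ Q_1*\dots*Q_m .
\]
The first two blocks have step $b$. Up to translation, $D_b(Q_1*Q_2)$ is the convolution of $Q_1-\delta_b*Q_1$ with $Q_2-\delta_b*Q_2$. These have norms $2\theta_1$ and $2\theta_2$. By \eqref{eq:tri},
\[
\|D\mu_\Xi\|_1\le b^{-2}\|D_b(Q_1*Q_2)\|_1\le4\theta_1\theta_2/b^2 .
\]

Now define, for every $a\in\Z$ and every symbol $o$,
\[
g(a)_o=\E_\Xi\sum_{z\in\Z}\mu_\Xi(z)\cdot1[\Phi_\Xi(a-z)=o].
\]
The mass of $g(a)$ is $1-\pi:=\E\|\mu_\Xi\|_1$, which does not depend on $a$. For $a\in I$, the vector $g(a)$ is at most the law of $y_i$ after the $(i,a)$-ending. That law is an average over valid streams with $f_i=a$, so it is within distance $\eta$ of $W(a)$. Thus $g$ is an $\eta$-minorant.

Since $g$ is an average of convolutions with $\mu_\Xi$, we have $\|Dg\|\le\E\|D\mu_\Xi\|_1$. Using $v_i<6b$, we conclude that
\[
K_\eta(v_i)\le\pi+v_i^2\|Dg\|\le\E\Big[\sum_{\text{pairs}}\theta_t\theta_{t'}+144\,\theta_1\theta_2\Big]\le72\sum_t\E\,\theta_t^2 .\qedhere
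\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Sum Lemma~\ref{lem:minorant} over $i$, and apply Lemma~\ref{lem:info}. This gives $\sum_iK_\eta(v_i)\lesssim m(S+1)$, where $m=O(\log n)$.
\end{proof}

\section{Conclusion}

We have shown that one function, the cost $K_\eta$, determines the one-pass space needed to sample from any memoryless channel in a turnstile stream, up to polylogarithmic factors in the space and in the error per coordinate. The upper bound is always attained by duplication, random scaling and a linear sketch.

Several questions remain. Our upper and lower bounds differ by a factor of $\log^{11}n$, which we have not tried to optimize, and we do not know whether the $\log^2n$ loss in $\eta$ is needed. Our decoder uses tables built from near-optimal minorants, and it would be useful to evaluate them quickly for natural channels. Finally, we have no characterization when an output symbol may depend on several coordinates, or when the algorithm may make more than one pass.

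\end{document}
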